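# A necessary and sufficient condition for mean consistency of the internal regression estimator with estimated density and dependent data

Claude

*Autonomous unpublished manuscript*

## Abstract

The internal estimator divides each response by the design density at its own design point. We determine the designs for which it is consistent when this density is estimated with the same kernel and bandwidth. Suppose that the data are α-mixing with $\alpha(n)=O(n^{-\beta})$, that $E|Y_1|<\infty$ and $m(X_1)\ne0$ a.s., and that $h=n^{-\theta/d}$ with $0<\theta<\min\{1,\beta\}$. The kernel is radial, nonincreasing and Lipschitz, with exponentially decaying derivative. We give a condition on the law of $X_1$ that is necessary and sufficient for the mean absolute error at the design points to tend to zero. It holds for every density and every rectifiable law, and it fails for every Ahlfors regular law of non-integer dimension. For a self-similar law not supported in a hyperplane, it holds exactly when the dimension is $d$. The proof rests on a distribution-free inequality for the distance between the internal and Nadaraya-Watson weights, which is of optimal order for compactly supported kernels and $d\ge2$.

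**MSC:** 62G08; 62G20; 28A75; 28A80

**Keywords:** nonparametric regression; internal estimator; α-mixing; universal consistency; self-similar measure

## 1 Introduction

Consider the regression model
$$Y_i=m(X_i)+U_i,\qquad E(U_i|X_i)=0,\quad 1\le i\le n, \tag{1.1}$$
where $(X_i,Y_i)\in R^d\times R$ and each $X_i$ has law $\mu$. For a kernel $K$ and a bandwidth $h=h_n$, put $K_h(x)=h^{-d}K(x/h)$ and $\widehat f(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i)$. The Nadaraya-Watson estimator and, when $\mu$ has a known density $f$, the internal estimator are
$$\widehat m_{NW}(x)=\frac1n\sum_{i=1}^n\frac{Y_iK_h(x-X_i)}{\widehat f(x)},\qquad \widehat m_n(x)=\frac1n\sum_{i=1}^n\frac{Y_iK_h(x-X_i)}{f(X_i)}. \tag{1.2}$$
If the design is unknown, the second formula is replaced by
$$\widetilde m_n(x)=\frac1n\sum_{i=1}^n\frac{Y_iK_h(x-X_i)}{\widehat f(X_i)}. \tag{1.3}$$
Like $\widehat m_{NW}$, the estimator (1.3) is defined whether or not a density exists.

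Internal normalization goes back to Mack and Müller [1], and Jones *et al.* [2] compared it with other kernel smoothers. Linton and Jacho-Chávez [3] found the limit distribution of estimators of the form (1.3) for smooth design densities. For dependent data and known $f$, strong consistency was studied by Shen and Xie [4] and asymptotic normality by Li, Li and Chen [5].

Much more is known about $\widehat m_{NW}$. With independent data and standard kernels it is consistent for every $\mu$, by Devroye and Wagner [6] and Spiegelman and Sacks [7]. Schafgans and Zinde-Walsh [8] proved its asymptotic normality for mixing data with singular designs, and showed that fractal designs improve its rate.

Let $\mathcal F_a^b$ be the σ-field generated by $(X_i,Y_i)$, $a\le i\le b$, and let
$$\alpha(n)=\sup_{j\ge1}\ \sup_{F\in\mathcal F_1^j,\ G\in\mathcal F_{j+n}^\infty}|P(F\cap G)-P(F)P(G)|.$$

**Definition 1.1** The data are *α-mixing* if $\alpha(n)\to0$, and *arithmetically α-mixing* if $\alpha(n)=O(n^{-\beta})$ for some $\beta>0$.

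Li, Yang and Hu [9] studied $\widehat m_n$ under arithmetic mixing. They require $f$ to be known and bounded below, but neither smooth nor bounded above. We ask how much of this freedom is left when $f$ is estimated: *for which laws $\mu$ is (1.3) consistent?* We have not found this question in the literature.

The weights in (1.3) do not sum to one. Their sum at $x$ is a weighted average of the ratios $\widehat f(x)/\widehat f(X_i)$, and it could conceivably be close to one through cancellation. We prove that this is impossible in the limit, and deduce a geometric criterion for consistency. The criterion admits every density but excludes the classical fractals. In particular, (1.3) is not universally consistent.

Section 2 contains the results, Section 3 relates them to earlier work, and Section 4 contains the proofs.

We write $|x|$ for the Euclidean norm, and $B(x,r)$ and $B^\circ(x,r)$ for the closed and open balls. The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$ and $K$. The relation $a\asymp b$ means $cb\le a\le Cb$. The variable $X$ has law $\mu$, and $\mu_n=n^{-1}\sum_{i=1}^n\delta_{X_i}$.

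## 2 Results and discussion

### 2.1 Some assumptions

**Assumption 2.1** The pairs $(X_i,Y_i)$ are identically distributed and α-mixing, and $E|Y_1|<\infty$.

**Assumption 2.2** $K(u)=k(|u|)$ is a probability density, where $k$ is nonincreasing and Lipschitz, and $|k'(t)|\le Ce^{-t}$ a.e.

**Assumption 2.3** $h\to0$ and $\Lambda_n/(nh^d)\to0$, where $\Lambda_n=1+\sum_{j=1}^n\alpha(j)$.

**Assumption 2.4** $h_{n+1}/h_n\to1$, and $m\neq0$ $\mu$-a.e.

**Remark 2.1** Nothing is assumed about $\mu$ or about joint densities. Assumption 2.2 covers the Gaussian and Epanechnikov kernels, and it implies $k(t)\le Ce^{-t}$. Under arithmetic mixing, $h=n^{-\theta/d}$ meets all the bandwidth conditions if $0<\theta<\min\{1,\beta\}$. Assumption 2.4 is needed only to prove inconsistency.

Let $\mathcal M$ be the set of nonzero Borel measures $\nu$ on $R^d$ for which $\nu(B(0,R))$ is finite and grows at most polynomially in $R$. For $\nu\in\mathcal M$, define
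$$f_h^\nu=K_h*\nu,\qquad \lambda_h^\nu(du)=\frac{\nu(du)}{f_h^\nu(u)},\qquad A_h^\nu=K_h*\lambda_h^\nu .$$
The function $f_h^\nu$ is continuous, and it is positive on $\operatorname{supp}\nu$. We omit the superscript when $\nu=\mu$, and we put
$$\varepsilon(h)=\int|A_h-1|\,d\mu,\qquad \omega(h)=\iint K_h(x-u)\Bigl|\frac1{f_h(u)}-\frac1{f_h(x)}\Bigr|\,\mu(du)\mu(dx).$$
At the population level, $A_h(x)$ is the sum of the internal weights, and $\omega(h)$ is the mean $L^1$ distance between the internal and Nadaraya-Watson weights. Since $\int A_h\,d\mu=1$, we have $\varepsilon(h)=2\int(1-A_h)_+\,d\mu\le2$.

### 2.2 Main results

We measure the error by
$$R_n=\frac1n\sum_{j=1}^nE|\widetilde m_n(X_j)-m(X_j)|.$$
The first theorem gives its limiting behavior for every design.

**Theorem 2.1** *Under Assumptions* 2.1-2.3,
$$R_n=\int|m|\,|A_h-1|\,d\mu+o(1). \tag{2.1}$$
*If $Y_1$ is bounded, the same formula holds for $E\int|\widetilde m_n-m|\,d\mu$.*

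The second theorem says that the internal weights can have sum close to one only by being close to the Nadaraya-Watson weights.

**Theorem 2.2** *Under Assumption* 2.2, *for every probability measure $\mu$ and every $h>0$,*
$$\varepsilon(h)\le\omega(h)\le C\sqrt{\varepsilon(h)\ln\frac8{\varepsilon(h)}}, \tag{2.2}$$
*where the right side is zero if $\varepsilon(h)=0$. If $d\ge2$ and $K$ has compact support, there are laws $\mu$ with arbitrarily small $\varepsilon(1)>0$ for which $\omega(1)\ge c\sqrt{\varepsilon(1)\ln(8/\varepsilon(1))}$.*

To describe the consistent designs, we magnify $\mu$ around a random point. For $x\in\operatorname{supp}\nu$, let
$$\nu_{x,t}(F)=\nu(x+tF)/\nu(B(x,t)).$$
A *local limit* of $\mu$ is a limit in distribution, in the vague topology, of the random measures $\mu_{X,t_j}$ for some sequence $t_j\to0$. Local limits always exist and belong a.s. to $\mathcal M$ (Lemma 4.4).

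We call $\nu\in\mathcal M$ *$K$-balanced* if
$$f_r^\nu(x)=f_r^\nu(u)\quad\text{whenever } r>0,\ x,u\in\operatorname{supp}\nu\text{ and }K_r(x-u)>0. \tag{2.3}$$
A measure is *uniformly distributed* if, for each $r>0$, all balls of radius $r$ centered on its support have equal mass (see Kirchheim and Preiss [10]).

**Theorem 2.3** *Under Assumptions* 2.1-2.4, *$R_n\to0$ if and only if every local limit of $\mu$ is a.s. $K$-balanced. Sufficiency does not require Assumption* 2.4. *For the Gaussian kernel, a measure in $\mathcal M$ is $K$-balanced if and only if it is uniformly distributed.*

We now decide the criterion for three families of designs. We call $\mu$ *rectifiable* if $\mu=\sum_{l=0}^d\mu^{(l)}$, where $\mu^{(l)}$ is absolutely continuous with respect to the Hausdorff measure $\mathcal H^l$ and is carried by countably many Lipschitz images of $R^l$. Examples are discrete laws, arbitrary densities on $R^d$ or on submanifolds, and mixtures of these.

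We call $\mu$ *self-similar* if it equals a finite sum $\sum_ip_i\,\mu\circ\varphi_i^{-1}$, where $p_i>0$ and the $\varphi_i$ are similarities with ratios $r_i\in(0,1)$. Overlaps are allowed. By Feng and Hu [11], such a law is exact dimensional. Its Hausdorff and entropy dimensions therefore have a common value, $\dim\mu$.

**Theorem 2.4** *Let Assumptions* 2.1-2.3 *hold, and in* (ii) *and* (iii) *also Assumption* 2.4.

(i) *If $\mu$ is rectifiable, then $R_n\to0$.*

(ii) *Suppose that, for some non-integer $s>0$,*
$$0<\liminf_{t\to0}t^{-s}\mu(B(x,t))\le\limsup_{t\to0}t^{-s}\mu(B(x,t))<\infty$$
*on a set of positive $\mu$-measure. Then $R_n\not\to0$.*

(iii) *If $\mu$ is self-similar and is not supported in an affine hyperplane, then $R_n\to0$ if and only if $\dim\mu=d$.*

The same proofs cover the following time series, without any mixing assumption.

**Corollary 2.1** *Let $X_i=\rho X_{i-1}+\xi_i$ be the stationary autoregression with $0<\rho<1$ and independent fair signs $\xi_i=\pm1$. Let the errors $U_i$ be i.i.d., centered and independent of $\{\xi_i\}$. Suppose that $m\in L^1(\mu)$, $m\ne0$ $\mu$-a.e., $h=n^{-\theta}$ with $0<\theta<1$, and Assumption* 2.2 *holds. Then $R_n\to0$ if $\rho\in[1/2,1)$ is rational or transcendental, and $R_n\not\to0$ if $\rho<1/2$ or if $1/\rho\in(1,2)$ is a Pisot number.*

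### 2.3 Discussion

In Corollary 2.1 the estimator is consistent for $\rho=0.618$ but not for $\rho=(\sqrt5-1)/2=0.61803\ldots$. The failure occurs even if $Y_i\equiv1$, when $\widehat m_{NW}$ makes no error at the design points.

Uniformly distributed measures are balanced for every kernel. Under Assumptions 2.1-2.4, consistency with the Gaussian kernel therefore implies consistency with every kernel satisfying Assumption 2.2. The converse is false, as the next example shows.

Let $\zeta$ be the law on $R^4$ with mass $1/4$ at each of $(\pm1,0,0,0)$ and mass $1/6$ at each of $(0,\cos\frac{2\pi l}3,\sin\frac{2\pi l}3,2)$, $l=0,1,2$. Its atoms are unequal, so it is not uniformly distributed. It is nevertheless balanced for the Epanechnikov kernel $k(t)=c(1-t^2)_+$:

- All distances between the two clusters equal $\sqrt6$. For $r\le\sqrt6$, condition (2.3) thus compares only points of the same cluster, and it holds by symmetry.
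- For $r>\sqrt6$, we have $f_r^\zeta=cr^{-d}(1-4/r^2)$ at all five points.

Let $\mu$ be the law of $\sum_{j\ge1}10^{-j^2}\xi_j$, where the $\xi_j$ are independent with law $\zeta$. The ratios of successive coefficients tend to zero, so at most one summand is visible in a local limit. Each local limit is thus a.s. a multiple of $\delta_0$ or of a homothetic copy of $\zeta$, and the second case occurs along $t_j=10^{-j^2}$. By Theorem 2.3, the Epanechnikov kernel gives a consistent estimator and the Gaussian kernel does not. This $\mu$ is nonatomic and has dimension zero, so rectifiability is not necessary in Theorem 2.4(i).

The condition $h_{n+1}/h_n\to1$ cannot be omitted. Let $k$ be constant on $[0,1]$ and zero on $[2,\infty)$, and let $\mu$ be the Cantor law on $[0,1]$ with contraction ratio $1/4$. Then $\varepsilon(4^{-j})=0$ for all $j\ge1$.

## 3 Conclusion

The theory in [1-5, 9] concerns designs with a known or a smooth density. Theorems 2.1 and 2.3 treat the estimator (1.3) for all designs, with dependent data and one moment, and the condition obtained is necessary as well as sufficient. Estimating the density does not restrict the densities for which mean consistency holds. However, the distribution-free consistency of $\widehat m_{NW}$ in [6, 7], and its good behavior on fractals in [8], do not carry over to (1.3). We do not address convergence rates or uniform convergence.

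Several tools come from earlier work. For the indicator kernel, $A_h$ is the conjugate function of Aldaz [12], who proved that it is bounded on geometrically doubling spaces. Lemma 4.1 is the covering bound used in [6, 12]. The random signs in Lemma 4.2 follow Rio [13]. The use of entropy in Theorem 2.2 is in the spirit of entropy proofs of the Liouville property, as in Benjamini *et al.* [14]. The last step of Lemma 4.5 adapts Marstrand's proof of his density theorem [15], as presented in Mattila [16], Chapter 14. The link between Fisher information and dimension is known; see Wu and Verdú [17].

## 4 Some lemmas and the proofs of the main results

Assumption 2.2 is in force throughout this section.

**Lemma 4.1** *For $\nu\in\mathcal M$, $x\in R^d$, $h>0$ and $R\ge1$,*
$$\int_{B(x,Rh)}\frac{\nu(du)}{\nu(B(u,h))}\le CR^d,\qquad \int e^{-|x-u|/(Rh)}\lambda_h^\nu(du)\le CR^dh^d. \tag{4.1}$$
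*If $|g|\le1$, then $K_h*(g\lambda_h^\nu)$ is bounded by $C$ and is $(C/h)$-Lipschitz. In particular, $A_h^\nu\le C$.*

*Proof* Fix $t_0\in(0,1]$ with $k(t_0)>0$. If $F$ has diameter at most $t_0h$ and $u\in F$, then $\nu(B(u,h))\ge\nu(F)$ and $f_h^\nu(u)\ge h^{-d}k(t_0)\nu(F)$. Covering $B(x,Rh)$ by $CR^d$ such sets gives the first bound, and also $\lambda_h^\nu(B(x,Rh))\le CR^dh^d$. Summing over annuli gives the second bound. The last assertion follows because $K+|\nabla K|\le Ce^{-|\cdot|}$ a.e. □

For a finite signed measure $\sigma$, let $\|\sigma\|_h$ be the supremum of $\int\psi\,d\sigma$ over all $(1/h)$-Lipschitz functions with $|\psi|\le1$.

**Lemma 4.2** *Let $(X_i,W_i)$ be identically distributed, with $|W_i|\le1$ and mixing coefficients at most $\alpha(j)$. Put $\sigma_n=n^{-1}\sum_{i=1}^nW_i\delta_{X_i}$ and $\sigma=E\sigma_n$. For $\eta,h\in(0,1]$ and $R\ge1$,*
$$E\|\sigma_n-\sigma\|_h\le2\eta+2P(|X_1|>R)+C\Bigl(\frac{R^d\Lambda_n}{\eta^dnh^d}\Bigr)^{1/2}. \tag{4.2}$$
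*Consequently, $E\|\sigma_n-\sigma\|_h\to0$ under Assumption* 2.3.

*Proof* Partition $R^d$ into congruent cubes $Q$ of diameter $\eta h$. Then
$$\|\sigma_n-\sigma\|_h\le2\eta+\sum_Q|\sigma_n(Q)-\sigma(Q)|.$$
The cubes that miss $B(0,R)$ contribute at most $2P(|X_1|>R)$ in expectation. There are at most $C(R/\eta h)^d$ other cubes, and we attach a sign $s_Q$ to each of them.

Two variables bounded by one have covariance at most four times their mixing coefficient (Hall and Heyde [18], Theorem A.5). Hence $\operatorname{Var}(\sum_Qs_Q\sigma_n(Q))\le8\Lambda_n/n$. Averaging over all choices of signs gives $\sum_Q\operatorname{Var}\sigma_n(Q)\le8\Lambda_n/n$. The Cauchy-Schwarz inequality completes the proof. □

**Lemma 4.3** *Let $\mu,\mu'$ be probability measures, and let $\sigma,\sigma'$ be signed measures with $|\sigma|\le\mu$ and $|\sigma'|\le\mu'$. For $0<\eta\le1$,*
$$\int\Bigl|K_h*\frac{\sigma'}{f_h^{\mu'}}-K_h*\frac{\sigma}{f_h^{\mu}}\Bigr|\,d\mu\le C\bigl(\eta+\|\mu'-\mu\|_h+\eta^{-1}\|\sigma'-\sigma\|_h\bigr).$$

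*Proof* By scaling, take $h=1$. Write $f,\lambda$ and $f',\lambda'$ for the objects belonging to $\mu$ and $\mu'$. For a suitable $\psi$ with $|\psi|\le1$, the left side equals
$$\int\frac F{f'}\,d\sigma'-\int\frac Ff\,d\sigma,\qquad F=K*(\psi\mu).$$
Put $G=e^{-|\cdot|}*(\mu+\mu')$ and $\chi=F/(f+\eta G)$. We have $|F|\le f$ and $|\nabla F|+|\nabla f|+|\nabla G|\le CG$ a.e. Hence $|\chi|\le1$ and $\chi$ is $(C/\eta)$-Lipschitz. Also,
$$\Bigl|\frac Ff-\chi\Bigr|\le\frac{\eta G}f,\qquad\Bigl|\frac F{f'}-\chi\Bigr|\le\frac{|f-f'|+\eta G}{f'}$$
on the supports of $\mu$ and $\mu'$, respectively. The left side is therefore at most
$$C\eta^{-1}\|\sigma'-\sigma\|_1+\eta\int G\,d(\lambda+\lambda')+\int|f-f'|\,d\lambda'.$$
By Lemma 4.1, the first integral is at most $C$. With $g=\operatorname{sign}(f-f')$, the second equals $\int K*(g\lambda')\,d(\mu-\mu')$, which is at most $C\|\mu-\mu'\|_1$ by the same lemma. □

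We say that $\nu_j\to\nu$ *tamely* if the convergence is vague and $\sup_j\nu_j(B(0,R))$ is bounded by a polynomial in $R$. Since $K$ is continuous and decays exponentially, tame convergence implies
$$f_{r_j}^{\nu_j}(x_j)\to f_r^\nu(x)\quad\text{whenever }r_j\to r>0\text{ and }x_j\to x. \tag{4.3}$$

**Lemma 4.4** *Every sequence $t_j\to0$ has a subsequence with the following property. On a suitable probability space, copies $\nu_j$ of $\mu_{X,t_j}$ converge tamely a.s. to a random $\nu\in\mathcal M$ with $0\in\operatorname{supp}\nu$.*

*Proof* Fubini's theorem and (4.1) give
$$E\frac{\mu(B(X,Rt))}{\mu(B(X,t))}\le CR^d,\qquad t>0,\ R\ge1. \tag{4.4}$$
Thus the variables $M_j=\int(1+|u|)^{-d-1}\mu_{X,t_j}(du)$ have bounded means, and the pairs $(\mu_{X,t_j},M_j)$ are tight. By Skorokhod's representation theorem, copies of these pairs converge a.s. along a subsequence. Then $\sup_jM_j<\infty$ a.s., so the convergence is tame.

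For $a<1$, we have $\nu(B(0,a))\ge\limsup_j\nu_j(B(0,a))$. Hence (4.4) and Fatou's lemma give $E[1/\nu(B(0,a))]\le Ca^{-d}$, and $0\in\operatorname{supp}\nu$ a.s. □

A *blow-up* of $\nu$ at $z\in\operatorname{supp}\nu$ is a tame limit of $\nu_{z,t_j}$ for some $t_j\to0$.

**Lemma 4.5** *Let $\nu$ be $K$-balanced and supported in a linear subspace $V$. Then either $\nu$ is a multiple of Lebesgue measure on $V$, or at most two successive blow-ups produce a $K$-balanced measure supported in a proper subspace of $V$.*

*Proof* The case $V=\{0\}$ is trivial, so let $V\ne\{0\}$.

*Step 1: balanced measures have balanced blow-ups at every point of their support.* Let $t_*=\sup\{t:k(t)>0\}\in(0,\infty]$. For $t\ge a$ we have $k(t)\le C\sqrt{k(a)}\,e^{-t/2}$, and $k(a)\to0$ as $a\uparrow t_*$. By (4.1), we can fix $0<a<b<t_*$ such that
$$\int_{|u-z|>ar}K_r(z-u)\lambda_r^\nu(du)\le\tfrac12\quad\text{for all }z\text{ and }r.$$
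Let $z\in\operatorname{supp}\nu$ and $\gamma=f_r^\nu(z)$. By (2.3), $\nu=\gamma\lambda_r^\nu$ on $\{|u-z|<t_*r\}$. Therefore
$$\gamma\le k(0)r^{-d}\nu(B(z,ar))+\gamma/2,\qquad\nu(B(z,br))\le C\gamma r^d.$$
So $\nu(B(z,br))\le C\nu(B(z,ar))$ for all $r>0$. By iteration, there is a $p$ such that $\nu(B(z,Rr))\le CR^p\nu(B(z,r))$ for all $R\ge1$ and $r>0$.

Blow-ups at $z$ therefore exist, and their supports contain $0$. Every support point of a vague limit is a limit of support points. Hence (4.3) shows that the blow-ups are balanced.

*Step 2: the case $\operatorname{supp}\nu=V$.* Each $f_r^\nu$ is locally constant on $V$, and so constant on $V$. After normalization, the restrictions of $K_r$ to $V$ form an approximate identity as $r\to0$. Thus $\nu$ is a vague limit of multiples of Lebesgue measure on $V$, and it is itself such a multiple.

*Step 3: the case $\operatorname{supp}\nu\ne V$.* Take $y\in V\setminus\operatorname{supp}\nu$ and a point $z\in\operatorname{supp}\nu$ nearest to $y$, and put $e=z-y$. On the support, $2(u-z)\cdot e\ge-|u-z|^2$. So a blow-up $\nu'$ at $z$ is supported in $\{u\in V:u\cdot e\ge0\}$.

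If $\nu'$ is supported in $e^\perp$, we are done. If it has an atom at $0$, its blow-up at $0$ is $\delta_0$, and we are done again. Assume that neither occurs.

By Fubini's theorem, for a.e. $r>0$ the function $k$ is differentiable at $|u|/r$ for $\nu'$-a.e. $u$. For such $r$, dominated convergence shows that $f_r^{\nu'}$ is differentiable at $0$, with gradient
$$v_r=r^{-d-1}\int\bigl|k'(|u|/r)\bigr|\frac u{|u|}\,\nu'(du)\in V.$$
By Tonelli's theorem,
$$\int_0^\infty r^{d-1}\,v_r\cdot e\,dr=k(0)\int\frac{u\cdot e}{|u|^2}\,\nu'(du)>0,$$
so we can choose such an $r$ with $v_r\ne0$. The function $f_r^{\nu'}$ is constant on $\operatorname{supp}\nu'$ near $0$. Hence $v_r\cdot u=o(|u|)$ as $u\to0$ in $\operatorname{supp}\nu'$, and a blow-up of $\nu'$ at $0$ is supported in $V\cap v_r^\perp$. □

*Proof of Theorem* 2.1 Put $T_hg=K_h*(g\lambda_h)$. By Fubini's theorem, $T_h$ is a contraction of $L^1(\mu)$. Since $A_h\le C$, the maps $g\mapsto T_hg-gA_h$ are uniformly bounded on $L^1(\mu)$. For bounded Lipschitz $g$, (4.1) gives $|T_hg-gA_h|\le Ch\operatorname{Lip}(g)$. Such functions are dense in $L^1(\mu)$, so
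$$\int|T_hm-mA_h|\,d\mu\to0. \tag{4.5}$$

Suppose first that $|Y_1|\le1$. Let $\sigma_n=n^{-1}\sum_iY_i\delta_{X_i}$. Then $E\sigma_n=m\mu$ and $\widetilde m_n=K_h*(\sigma_n/\widehat f)$. Lemmas 4.2 and 4.3 give
$$E\int|\widetilde m_n-T_hm|\,d\mu\to0. \tag{4.6}$$
By Lemma 4.1, the integrand is bounded by $C$ and is $(C/h)$-Lipschitz. Since $E\|\mu_n-\mu\|_h\to0$, (4.6) also holds with $\mu_n$ in place of $\mu$. Moreover, $E\int|T_hm-m|\,d\mu_n=\int|T_hm-m|\,d\mu$. Together with (4.5), this proves both assertions for bounded responses.

In general, split $Y_i$ into $Y_iI(|Y_i|\le\tau)$ and $Y_i''=Y_iI(|Y_i|>\tau)$. By the definition of $\widehat f$,
$$\frac1n\sum_{j=1}^n\frac1n\sum_{i=1}^n\frac{|Y_i''|K_h(X_j-X_i)}{\widehat f(X_i)}=\frac1n\sum_{i=1}^n|Y_i''|.$$
So truncation changes both $R_n$ and the integral in (2.1) by at most $CE|Y_1''|$, uniformly in $n$. Letting $\tau\to\infty$ proves (2.1). □

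*Proof of Theorem* 2.2 By scaling, take $h=1$, and omit it from the notation. Consider the probability measure
$$\pi(dx,du)=K(x-u)\mu(dx)\mu(du)/f(x)$$
and its image $\pi^*$ under exchange of the coordinates. The marginals of $\pi$ are $\mu$ and $A\mu$, and the total mass of $|\pi-\pi^*|$ is $\omega$. This gives $\varepsilon\le\omega$. Since $d\pi/d\pi^*=f(u)/f(x)$, Pinsker's inequality gives
$$\frac{\omega^2}2\le\int\ln\frac{f(u)}{f(x)}\,\pi(dx,du). \tag{4.7}$$

For $R\ge1$, let $G(x)=C_1\int e^{-|x-y|/R}\mu(dy)$, where $C_1$ is such that $K\le C_1e^{-|\cdot|}$. Then $\ln G$ is $(1/R)$-Lipschitz, and $\Psi=\ln(G/f)\ge0$. By (4.1),
$$\int e^\Psi d\mu=\int G\,d\lambda\le CR^d,\qquad\int|x-u|\,\pi(dx,du)\le C.$$
In particular, $\Psi$ is integrable under both marginals of $\pi$. We have
$$\ln\frac{f(u)}{f(x)}\le\Psi(x)-\Psi(u)+\frac{|x-u|}R,$$
so (4.7) yields
$$\frac{\omega^2}2\le\int(1-A)_+\Psi\,d\mu+\frac CR.$$
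If $\varepsilon=0$, let $R\to\infty$. Otherwise apply Jensen's inequality to the probability measure $(2/\varepsilon)(1-A)_+\mu$. Since $(1-A)_+\le1$,
$$\int(1-A)_+\Psi\,d\mu\le\frac\varepsilon2\ln\Bigl(\frac2\varepsilon\int e^\Psi d\mu\Bigr)\le\frac\varepsilon2\ln\frac{CR^d}\varepsilon .$$
The choice $R=2/\varepsilon$ proves (2.2).

For optimality, let $t_*<\infty$ be the radius of the support of $K$. Choose $a\in(t_*/\sqrt2,t_*)$ with $k(a)\le k(0)/12$. For distinct points $x,y$ of the planar lattice $a\mathbb Z^2\subset R^d$, we have $K(x-y)>0$ exactly when they are nearest neighbors.

Fix $N\ge2$ and put $L=2^{N+1}$. We build a set $S\subset a\mathbb Z^2$, starting with a root at the origin. At stage $j=1,\dots,N$, each current endpoint sends out two paths. They go $2^{N-j}$ steps to the left and to the right, respectively, and then $L-2^{N-j}$ steps upward. The nearest-neighbor graph on $S$ is a binary tree of depth $N$ in which every branch is subdivided into $L$ edges.

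All degrees are at most three. By a Neumann series, the equation $K*\kappa=1$ on $S$ has a unique solution $\kappa=\sum_{x\in S}\kappa_x\delta_x$, and $2/3\le k(0)\kappa_x\le4/3$. By uniqueness, $\kappa_x$ depends only on the graph distance from $x$ to the root. Put $Qg=K*(g\kappa)$, so that $Q1=1$ on $S$. For neighbors $x,y$, put $c_{xy}=k(a)\kappa_x\kappa_y\asymp1$.

Define a function $D$ on $S$ that equals $2^{-N}$ at the leaves and increases toward the root by $2^{-j}/(Lc_{xy})$ across each edge $xy$ of stage $j$. Then $D\asymp QD\asymp2^{-j}$ on stage $j$. The quantity
$$\kappa_x(D-QD)(x)=\sum_{y\sim x}c_{xy}(D(x)-D(y))$$
equals $1/L$ at the root, $-2^{-N}/L$ at each leaf, and zero elsewhere.

Let $\mu=D\kappa/M$, where the normalizing constant satisfies $M\asymp NL$. Then $f=QD/M$ and $A-1=Q(D/QD-1)$ on $S$. Hence
$$\varepsilon\le\frac CM\sum_{x\in S}|D(x)-QD(x)|\le\frac C{NL^2}.$$
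An edge of stage $j$ that touches neither the root nor a leaf contributes at least $c_{xy}|D(x)-D(y)|/M=2^{-j}/(LM)$ to $\omega$. There are at least $2^j(L-2)$ such edges, so $\omega\ge cN/M\ge c/L$. By (2.2), $\varepsilon>0$.

Finally, $t\ln(8/t)$ is increasing on $(0,2]$, and $\ln L\asymp N$. Thus $\varepsilon\ln(8/\varepsilon)\le C/L^2\le C\omega^2$ for large $N$, while $\varepsilon\to0$ as $N\to\infty$. □

*Proof of Theorem* 2.3 Since $A_h\le C$, Theorem 2.1 shows that $\varepsilon(h_n)\to0$ implies $R_n\to0$. If $m\ne0$ a.e., the converse also holds, because $|m|\mu$ and $\mu$ are then equivalent finite measures.

*Sufficiency.* Apply Lemma 4.4 to any subsequence of $\{h_n\}$, obtaining $t_j$, $\nu_j$ and $\nu$. For every $\eta>0$, tame convergence gives
$$\liminf_jA_1^{\nu_j}(0)\ge\lim_j\int\frac{K\,d\nu_j}{f_1^{\nu_j}+\eta}=\int\frac{K\,d\nu}{f_1^\nu+\eta}=\frac{f_1^\nu(0)}{f_1^\nu(0)+\eta}\quad\text{a.s.}$$
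The last equality uses (2.3) and $0\in\operatorname{supp}\nu$. Hence $\liminf_jA_1^{\nu_j}(0)\ge1$ a.s. By scaling, $A_1^{\nu_j}(0)$ has the law of $A_{t_j}(X)$. Therefore $\varepsilon(t_j)=2E(1-A_1^{\nu_j}(0))_+\to0$. The initial subsequence was arbitrary, so $\varepsilon(h_n)\to0$.

*Necessity.* Suppose that $R_n\to0$. Then $\omega(h_n)\to0$ by Theorem 2.2. Let $\nu$ be a local limit along $t_j$, represented as in Lemma 4.4. Fix $r>0$ and $R\ge1$. Since $h_n\to0$ and $h_{n+1}/h_n\to1$, there are $n_j\to\infty$ with $r_j:=h_{n_j}/t_j\to r$. Define
$$\Gamma_r^\nu(x)=\int K_r(x-u)\Bigl|\frac1{f_r^\nu(u)}-\frac1{f_r^\nu(x)}\Bigr|\nu(du).$$
Scaling, Fubini's theorem and (4.1) give
$$E\int_{B(0,R)}\Gamma_{r_j}^{\nu_j}\,d\nu_j=\int\Gamma^\mu_{h_{n_j}}(y)\int_{B(y,Rt_j)}\frac{\mu(dx)}{\mu(B(x,t_j))}\,\mu(dy)\le CR^d\omega(h_{n_j})\to0.$$
By Fatou's lemma,
$$\liminf_j\int_{B(0,R)}\Gamma_{r_j}^{\nu_j}\,d\nu_j=0\quad\text{a.s.} \tag{4.8}$$

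Suppose that (2.3) fails for this $r$ at a pair $x,u$ with $|x|<R$. By (4.3), for large $j$ the integrand defining $\Gamma_{r_j}^{\nu_j}$ is bounded away from zero on a product of open balls about $x$ and $u$. The $\nu_j$-masses of these balls have positive lower limits. This contradicts (4.8).

Thus, almost surely, (2.3) holds for all rational $r$, and by continuity for all $r$.

*The Gaussian kernel.* Here (2.3) says that $\int e^{-t|x-u|^2}\nu(du)$ does not depend on $x\in\operatorname{supp}\nu$, for every $t>0$. By uniqueness of Laplace transforms, this is equivalent to $\nu$ being uniformly distributed. □

*Proof of Theorem* 2.4 (i) We use the existence of approximate tangent planes (Ambrosio *et al.* [19], Theorem 2.83). For $\mu^{(l)}$-a.e. $x$, the measures $t^{-l}\mu^{(l)}(x+t\,\cdot)$ converge vaguely, as $t\to0$, to a positive multiple of Lebesgue measure on an $l$-dimensional subspace. For $l=0$ this is immediate.

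The measures $\mu^{(l)}$ are mutually singular. By Besicovitch's differentiation theorem, $\mu(B(x,t))/\mu^{(l)}(B(x,t))\to1$ for $\mu^{(l)}$-a.e. $x$. So every local limit of $\mu$ is a.s. a multiple of Lebesgue measure on a subspace. Such measures are balanced, and Theorem 2.3 applies.

(ii) Choose $M\ge1$, $r_0>0$ and a Borel set $F$ with $\mu(F)>0$ such that
$$M^{-1}r^s\le\mu(B(x,r))\le Mr^s,\qquad x\in F,\ 0<r<r_0.$$
Let $\mathcal A$ be the vaguely closed set of measures satisfying
$$M^{-2}r^s\le\nu(B(z,r))\le M^2r^s,\qquad z\in\operatorname{supp}\nu,\ r>0. \tag{4.9}$$

For $\mu$-a.e. $x\in F$, we have $\mu(B(x,t)\setminus F)=o(t^s)$. Fix such an $x$. The measures $\mu_{x,t}$ are vaguely relatively compact as $t\to0$. If $\mu_{x,t_j}\to\nu$ and $z\in\operatorname{supp}\nu$, there are $x_j\in F$ with $(x_j-x)/t_j\to z$. Applying the bounds at $x_j$ to the radii $(r\pm\delta)t_j$, and letting $\delta\to0$, gives (4.9). So the distance from $\mu_{x,t}$ to $\mathcal A$ tends to zero in any metric for the vague topology.

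By the portmanteau theorem, every local limit lies in $\mathcal A$ with probability at least $\mu(F)$. If $R_n\to0$, Theorem 2.3 then provides a balanced measure satisfying (4.9).

Blow-ups preserve (4.9), with a larger constant. Repeated use of Lemma 4.5 therefore ends with a multiple of Lebesgue measure on a subspace that satisfies such bounds. This forces $s$ to be an integer, a contradiction.

(iii) In this part the constants may depend on $\mu$ and the maps $\varphi_i$. Put $r_*=\min_ir_i$, and let $L$ be the diameter of the compact set $\operatorname{supp}\mu$. We show that each of the two conditions in (iii) is equivalent to the following:
$$\text{every local limit of }\mu\text{ is a.s. a multiple of Lebesgue measure on }R^d. \tag{4.10}$$

By compactness, $\int\operatorname{dist}(u,\Pi)\,\mu(du)\ge c$ for all affine hyperplanes $\Pi$. Let $0<r<L$. Iterating the self-similarity writes $\mu$ as a mixture of similar copies of itself whose supports have diameters in $(r_*r,r]$. Every copy that meets $B^\circ(x,r)$ lies in $B(x,2r)$. Hence
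$$\int_{B(x,2r)}\operatorname{dist}(u,\Pi)\,\mu(du)\ge cr\,\mu(B^\circ(x,r))\quad\text{for all }x\text{ and }\Pi. \tag{4.11}$$

Under vague convergence, the left side of (4.11) is upper semicontinuous and the right side is lower semicontinuous. So (4.11) holds, for all $r>0$, for local limits of $\mu$ and for their successive blow-ups. None of these measures can be supported in a hyperplane. By Lemma 4.5, a balanced local limit must be a multiple of Lebesgue measure on $R^d$. Theorem 2.3 now shows that $R_n\to0$ is equivalent to (4.10).

Next let $Z$ be a standard normal vector with density $\phi$, independent of $X$. Let $g_t$ be the density of $X+tZ$, and define the scaled Fisher information
$$J(t)=t^2\int\frac{|\nabla g_t|^2}{g_t}\,dx=E\bigl|\nabla\ln(\phi*\mu_{X,t})(Z)\bigr|^2.$$
The vector in the last expectation equals $-E(Z|X+tZ)$, so its fourth moments are bounded. Along a subsequence as in Lemma 4.4, we therefore have
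$$J(t_j)\to E|\nabla\ln(\phi*\nu)(Z)|^2,$$
with $Z$ independent of $\nu$. The limit is zero exactly when $\phi*\nu$ is a.s. constant. By the Fourier transform, this means that $\nu$ is a.s. a multiple of Lebesgue measure. Thus (4.10) is equivalent to $J(t)\to0$ as $t\to0$.

Let $H$ denote Shannon or differential entropy, and let $[X]_t$ be the coordinatewise integer part of $X/t$. In the identity
$$H(X+tZ)=H([X]_t)+H(X+tZ\,|\,[X]_t)-H([X]_t\,|\,X+tZ),$$
the second term on the right is $d\ln t+O(1)$. The third is $O(1)$, since the integer vector $[X]_t-[X+tZ]_t$ has bounded second moment. Moreover, $H([X]_t)/\ln(1/t)\to\dim\mu$. De Bruijn's identity $t\frac d{dt}H(X+tZ)=J(t)$ now gives
$$\frac1{\ln(1/t)}\int_t^1J(u)\frac{du}u\to d-\dim\mu\qquad(t\to0). \tag{4.12}$$
So $J(t)\to0$ implies $\dim\mu=d$.

Conversely, if $\dim\mu=d$, then (4.12) gives $\liminf_{t\to0}J(t)=0$. Fisher information is convex in the density, so self-similarity gives
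$$J(t)\le\sum_ip_iJ(t/r_i).$$
For $t<t_0$, iterate this inequality until each argument first enters $[t_0,t_0/r_*]$. Fisher information does not increase under convolution, so $J(t)/t^2$ is nonincreasing. Consequently,
$$\sup_{t\le t_0}J(t)\le\sup_{t_0\le t\le t_0/r_*}J(t)\le r_*^{-2}J(t_0).$$
Since $J(t_0)$ can be made arbitrarily small, $J(t)\to0$. □

*Proof of Corollary* 2.1 Mixing was used only to obtain $E\|\sigma_n-E\sigma_n\|_h\to0$ when $W_i$ is a fixed function of $(X_i,Y_i)$ with $|W_i|\le1$. We verify this directly.

Let $q=\lceil\ln^2n\rceil$, and put
$$X_i'=\sum_{j=0}^q\rho^j\xi_{i-j},\qquad W_i'=E(W_i\,|\,U_i,\xi_i,\dots,\xi_{i-q}),\qquad \sigma_n'=\frac1n\sum_{i=1}^nW_i'\delta_{X_i'}.$$
The pairs $(X_i',W_i')$ are uniformly bounded and $q$-dependent. So (4.2), with $\Lambda_n\le q+1$, gives $E\|\sigma_n'-E\sigma_n'\|_h\to0$. By martingale convergence and the choice of $q$,
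$$E\|\sigma_n-\sigma_n'\|_h\le E|W_1-W_1'|+\frac{\rho^q}{(1-\rho)h}\to0.$$
Hence Theorem 2.4(iii) holds for this process.

The law $\mu$ is the Bernoulli convolution generated by the maps $x\mapsto\rho x\pm1$, and its dimension is known in each of the cases listed.

- If $\rho<1/2$, then $\dim\mu=\ln2/\ln(1/\rho)<1$.
- If $1/\rho\in(1,2)$ is a Pisot number, then $\dim\mu<1$ by Garsia's entropy bound [20].
- If $\rho\in(1/2,1)$ is transcendental, then $\dim\mu=1$ by Varjú [21].
- By Hochman [22], $\dim\mu=\min\{1,\ln2/\ln(1/\rho)\}$ whenever the $2^l$ sums $\sum_{j<l}\pm\rho^j$ are separated by at least $c^l$ for all $l$ and some $c>0$. If $\rho=a/b\in[1/2,1)$ is in lowest terms, the rational root theorem shows that these sums are distinct. They are then separated by at least $b^{-l}$, so $\dim\mu=1$. □
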